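# On the Round Complexity of Saddle Point Escape in Non-convex Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds are needed to reach an approximate second-order stationary point in distributed resource allocation, when the local objectives are coercive and have Lipschitz gradients and Hessians. The noisy Laplacian gradient method of Qin and Pu reaches gradient tolerance $\epsilon$ at rate $\epsilon^{-2}$, with a curvature tolerance of order $\sqrt\epsilon/\lambda_2$, where $\lambda_2$ is the spectral gap of the network. We determine how far the two exponents can be improved, up to logarithmic factors and in the worst case over bounded-degree networks and over the dimension. Randomized methods with a fixed number of local gradient queries per round can guarantee curvature tolerance of order $\sqrt\epsilon/\lambda_2^{a}$ in $\epsilon^{-s}$ rounds if and only if $s\ge 7/4$ and $s(1+2a)\ge 9/4$. Thus, at rate $\epsilon^{-2}$ the factor $\lambda_2^{-1}$ improves to $\lambda_2^{-1/16}$ and no further, and removing it costs $\epsilon^{-9/4}$ rounds. If queries also return Hessians or higher derivatives, $9/4$ is replaced by $2$.

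## 1. Introduction

In distributed resource allocation, agents divide a fixed supply among themselves by communicating with their neighbors. We consider $m$ agents on a graph $\mathcal G$ and the problem

$$
\min_{\theta\in(\mathbb R^n)^m}\ F(\theta)\triangleq\sum_{i=1}^m f_i(\theta_i)
\qquad\text{subject to}\qquad \sum_{i=1}^m\theta_i=\mathbf r, \tag{1.1}
$$

where $f_i$ is smooth, may be non-convex, and can be evaluated only by agent $i$.

For convex objectives, Laplacian-weighted gradient descent [14] solves (1.1) with feasible iterates, and optimal rates are known under strong convexity [15]. For non-convex objectives, Qin and Pu [9] proposed **Noisy Laplacian Gradient Descent (NLGD)**. With a sufficiently small step size $\alpha$, it reaches gradient tolerance $\epsilon$ and curvature tolerance $O(\sqrt\epsilon/\lambda_2)$ in $O(\epsilon^{-2}\alpha^{-2})$ iterations with high probability. On a path, $1/\lambda_2$ is of order $m^2$, so the curvature guarantee weakens quickly as the network grows.

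In centralized optimization, escaping saddle points is almost free. Gradient tolerance $\epsilon$ and curvature tolerance $O(\sqrt\epsilon)$ can be reached with $\epsilon^{-7/4}$ gradients, up to logarithms [6]. The gradient condition alone already requires that many, as shown by Zhou [17] for deterministic methods and by Zhang et al. [16] for randomized methods. For the curvature condition with tolerance $\gamma$, an $\Omega(\gamma^{-3})$ bound appears in [3]. Network lower bounds for consensus problems are given in [4, 10] for convex objectives and in [11] for first-order stationarity, and saddle point escape in consensus problems is analyzed in [12]. These results do not determine how the rate and the curvature tolerance for (1.1) must depend on the network.

Our aim is to determine this dependence. For networks of bounded degree and unrestricted dimension $n$, the contributions are as follows.

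- We prove that, for small tolerances with $\epsilon=O(\gamma^{3/2})$, curvature tolerance $\gamma$ requires $\Omega(\gamma^{-9/2})$ rounds with gradient queries, and $\Omega(\gamma^{-4})$ rounds with derivatives of all orders (Theorem 3.1). The network is a path with $\Theta(1/\gamma)$ agents. Randomization and messages of any size are allowed.
- We give an anytime feasible method that meets these bounds, up to one logarithm in the gradient case and an additive $O(\epsilon^{-7/4})$ (Theorem 3.3). The additive term is also necessary (Theorem 3.2).
- We characterize all attainable pairs of rate exponent and spectral-gap exponent (Corollary 3.4). In particular, for guarantees that are uniform over networks, second-order stationarity is polynomially harder than first-order stationarity.

The proofs use several existing ideas. Splitting a chain into odd and even links is from [4, 10, 11]. Flat gates along random directions are from [5, 13], and a chain of negative-curvature directions is from [3]. Quadratic chains between gates appear in [17], and a fixed disclosure schedule for them appears in [16]. Our upper bound adapts averaged momentum [7, 8] and Chebyshev curvature search [1]. Two ingredients are specific to this paper. The first is a gate that the curvature condition forces open even when distant agents disagree. The second is a chain of resource conversions that has small Euclidean norm because many agents share each conversion.

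Section 2 gives the model and two descent steps, Section 3 states the main results, and Section 4 contains the proofs.

### 1.1. Notation

The Laplacian of $\mathcal G$ is $\mathbf L$, its smallest positive eigenvalue is $\lambda_2$, and $\hat{\mathbf L}=\mathbf L\otimes\mathbf I_n$. Let $\mathbf A$ be the Kronecker product of an oriented incidence matrix with $\mathbf I_n$, so that $\mathbf A\mathbf A^\top=\hat{\mathbf L}$. The tangent space of the constraint is $\mathcal T=\{\mathbf d:\sum_i\mathbf d_i=0\}$. Norms are Euclidean or induced, and $\Pi_Z$ is the orthogonal projector onto a subspace $Z$.

## 2. Assumptions and Supporting Results

### 2.1. Assumptions

We use the assumptions and the stationarity notion of [9], together with a degree bound.

**Assumption 2.1 (Lipschitz continuity).** Every $f_i$ has an $L_g$-Lipschitz gradient and an $L_H$-Lipschitz Hessian.

**Assumption 2.2 (Coercivity).** Every $f_i$ is coercive, and a feasible point $\theta^0$ with $F(\theta^0)-\sum_i\min f_i\le D$ is given.

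**Assumption 2.3 (Network).** The graph $\mathcal G$ is undirected, unweighted and connected. It has $m\ge2$ vertices and degrees at most $\bar d$, where $\bar d\ge3$ is fixed.

**Definition 2.4 ([9]).** A point $\theta$ is an *$(\epsilon,\gamma)$-second-order stationary point* if

i) $\|\sqrt{\hat{\mathbf L}}\,\nabla F(\theta)\|\le\epsilon$;

ii) $\sum_i\theta_i=\mathbf r$;

iii) $\mathbf d^\top\nabla^2F(\theta)\mathbf d\ge-\gamma\|\mathbf d\|^2$ for all $\mathbf d\in\mathcal T$.

**Definition 2.5 (Distributed method).** All agents know $\mathcal G$, $\theta^0$, the parameters, and a shared random seed. In round $t=0,1,\dots$, agent $i$ makes at most $q$ adaptive queries to $f_i$ at arbitrary points, declares an allocation $\theta_i$, and sends arbitrary messages to its neighbors. The messages arrive before round $t+1$. A *gradient oracle* returns the value and the gradient. A *full oracle* returns the value and all derivatives that exist. We write $\tau(\epsilon,\gamma)$ for the first round whose declared allocation satisfies Definition 2.4.

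NLGD is such a method, with the gradient oracle and $q=1$, and its guarantee is a bound on this hitting time. A method is *anytime feasible* if every declared allocation satisfies ii).

### 2.2. Two Descent Steps

Let $0<\gamma\le L_g$ and define

$$
\mu=\min\{\gamma,\sqrt{L_H\epsilon}\},\quad K=\Big\lceil\sqrt{L_g/\mu}\Big\rceil,\quad \eta=\frac1{256\bar d^3L_g},\quad \varrho=\min\Big\{\operatorname{diam}\mathcal G,\frac{L_g}{\gamma}\Big\}.
$$

The usual restart tests for momentum involve a global norm, which takes $\operatorname{diam}\mathcal G$ rounds to compute. We instead let each edge reset its own momentum. A *sweep* from $\theta$ starts with $\mathbf x^0=\theta$ and edge momenta $\mathbf p^0=0$. With $\mathbf g^k=\mathbf A^\top\nabla F(\mathbf x^k)$, it computes, for $0\le k<K$,

$$
\begin{gathered}
\bar{\mathbf p}^k_e=\begin{cases}(1-1/K)\,\mathbf p^k_e,&\|\mathbf p^k_e\|\le L_g/(KL_H),\\ 0,&\text{otherwise},\end{cases}\\
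\mathbf u^k=\bar{\mathbf p}^k-\tfrac\eta2\mathbf g^k,\qquad \mathbf x^{k+1}=\mathbf x^k+\mathbf A\mathbf u^k,\qquad \mathbf p^{k+1}=\mathbf u^k-\tfrac\eta2\mathbf g^{k+1}.
\end{gathered} \tag{2.1}
$$

It returns $\theta^+=\mathbf x^K-\eta\mathbf A\mathbf g^K$ and $\bar\theta=\frac1{2K}\sum_{k<K}(\mathbf x^k+\mathbf x^{k+1})$, and takes $O(K)$ rounds. The next two results are proved in Section 4.

**Proposition 2.6.** *Let Assumptions 2.1 and 2.3 hold and let $\theta$ be feasible. Then $\theta^+$ and $\bar\theta$ are feasible and $F(\theta^+)\le F(\theta)$. Moreover, there is $c_1>0$, depending only on $\bar d$, such that $F(\theta)-F(\theta^+)\le c_1\mu^3/L_H^2$ implies*

$$
\|\sqrt{\hat{\mathbf L}}\,\nabla F(\bar\theta)\|\le\epsilon\qquad\text{and}\qquad\|\bar\theta-\theta^+\|\le\frac{\gamma}{2L_H}.
$$

**Proposition 2.7.** *Let Assumptions 2.1 and 2.3 hold. There is a procedure, called a curvature step, that preserves feasibility and never increases $F$. If its input $\theta$ satisfies $\mathbf d^\top\nabla^2F(\theta)\mathbf d<-\frac\gamma2\|\mathbf d\|^2$ for some $\mathbf d\in\mathcal T$, it decreases $F$ by at least $\gamma^3/(12^4L_H^2)$ with probability at least $1/2$. With $q=1$, it takes $O(\varrho\sqrt{L_g/\gamma}\,\log(2nL_g/\gamma))$ rounds for the gradient oracle and $O(\varrho)$ rounds for the full oracle. The implied constants depend only on $\bar d$.*

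## 3. Main Results

The first theorem is the lower bound for escaping saddle points.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $q\ge1$ and*

$$
\gamma\le cL_g,\qquad \gamma^3\le cDL_H^2,\qquad \epsilon^2L_g^2\le D\gamma^3 .
$$

*There are a path with $\Theta(L_g/\gamma)$ agents and a dimension $n$, polynomial in $q$, $L_g/\gamma$ and $DL_H^2/\gamma^3$, such that every distributed method has an instance satisfying Assumptions 2.1–2.3 on which, with probability at least $3/4$,*

$$
\tau(\epsilon,\gamma)\ \ge\ c\,\frac{DL_H^2}{\gamma^3}\cdot\begin{cases}(L_g/\gamma)^{3/2}&\text{for the gradient oracle},\\ L_g/\gamma&\text{for the full oracle}.\end{cases}
$$

*The path and the dimension do not depend on $\epsilon$.*

The hypotheses hold for $\gamma=\sqrt{L_H\epsilon}$ and all small $\epsilon$. The next theorem shows that the centralized gradient bound of [16, 17] persists on a network even when all local derivatives are available.

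**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $q\ge1$ and $\sqrt{L_H\epsilon}\le c\min\{L_g,DL_H^2/L_g^2\}$. There are a network of maximum degree at most $3$ and a dimension such that every distributed method with the full oracle has an instance satisfying Assumptions 2.1–2.3 on which, with probability at least $3/4$,*

$$
\tau(\epsilon,\gamma)\ge c\,DL_g^{1/2}L_H^{1/4}\epsilon^{-7/4}\qquad\text{for every }\gamma .
$$

*For fixed $L_g,L_H,D$, both $m$ and $n$ are polynomial in $q$ and $1/\epsilon$.*

The matching method combines the two steps of Section 2.2.

> **Algorithm 1.** Set $\theta=\theta^0$ and repeat the following cycle.
> 1. Run a sweep from $\theta$, declare $\bar\theta$, and set $\theta\leftarrow\theta^+$.
> 2. With probability $(\mu/\gamma)^3$, decided by the shared seed, apply a curvature step to $\theta$.
>
> In all other rounds, the agents declare the starting point of the current cycle.

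**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold, with $\gamma\le L_g$ and $\epsilon^3\le D^2L_H$. Algorithm 1 is anytime feasible, uses $q=1$, and satisfies*

$$
\mathbb E\,\tau(\epsilon,\gamma)\le C\Big(\frac{DL_g^{1/2}L_H^{1/4}}{\epsilon^{7/4}}+\frac{DL_H^2}{\gamma^3}\,\Gamma\Big),
$$

*where $C$ depends only on $\bar d$ and*

$$
\Gamma=\begin{cases}\varrho\sqrt{L_g/\gamma}\,\log(2nL_g/\gamma)&\text{for the gradient oracle},\\ \varrho+\sqrt{L_g/\gamma}&\text{for the full oracle}.\end{cases}
$$

*With the gradient oracle, it sends $O(n)$ real numbers per edge and round.*

Since $\varrho\le L_g/\gamma$, this bound is uniform in $m$ and $\lambda_2$. Whenever Theorems 3.1 and 3.2 both apply, it is worst-case optimal up to a constant for the full oracle, and up to the logarithm for the gradient oracle.

To compare with [9], fix $L_g,L_H,D,\bar d$ and $q$. For $a\ge0$, call $(s,a)$ *attainable* if some method satisfies

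$$
\mathbb E\,\tau\big(\epsilon,\ \sqrt{L_H\epsilon}\,\lambda_2^{-a}\big)\le\epsilon^{-s}\operatorname{polylog}(mn/\epsilon)
$$

for all small $\epsilon$, uniformly over all networks, dimensions and instances that satisfy Assumptions 2.1–2.3.

**Corollary 3.4.** *Let $s^\star=9/4$ for the gradient oracle and $s^\star=2$ for the full oracle. Then $(s,a)$ is attainable if and only if*

$$
s\ge 7/4\qquad\text{and}\qquad s(1+2a)\ge s^\star .
$$

**Remark 3.5.** Apart from its step-size factor, the guarantee of [9] corresponds to $(s,a)=(2,1)$. The smallest attainable $a$ at three rates is as follows.

| Rounds | Gradient oracle | Full oracle |
|---|---|---|
| $\epsilon^{-7/4}$ | $1/7$ | $1/14$ |
| $\epsilon^{-2}$ | $1/16$ | $0$ |
| $\epsilon^{-9/4}$ | $0$ | $0$ |

In particular, no choice of noise, step size or momentum removes the spectral gap from the NLGD guarantee while keeping its rate.

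## 4. Proofs

### 4.1. Proof of Proposition 2.6

Feasibility holds because the range of $\mathbf A$ is $\mathcal T$. Let $\delta_k=\|\mathbf p^k\|^2-\|\bar{\mathbf p}^k\|^2$ for $k<K$, let $\delta_K=\|\mathbf p^K\|^2$, and let $\psi(t)=\min\{t^2,L_Ht^3/L_g\}$. Checking the two cases in (2.1) gives

$$
\sum_e\psi(\|\mathbf p^k_e\|)\le\delta_k,\qquad\|\mathbf p^k\|^2\le K\delta_k. \tag{4.1}
$$

Consider the leapfrog energy $E_k=F(\mathbf x^k)+\frac1{2\eta}\|\mathbf p^k\|^2-\frac\eta8\|\mathbf g^k\|^2$. Fix $k<K$ and put $t_i=\|\mathbf x_i^{k+1}-\mathbf x_i^k\|$. Expanding the squares and bounding the error of the trapezoidal rule for each $f_i$ gives

$$
E_{k+1}-E_k+\frac{\delta_k}{2\eta}=F(\mathbf x^{k+1})-F(\mathbf x^k)-\tfrac12\langle\mathbf g^k+\mathbf g^{k+1},\mathbf u^k\rangle\le L_g\sum_i\psi(t_i). \tag{4.2}
$$

By (2.1),

$$
2\mathbf u^k=\bar{\mathbf p}^k+\mathbf p^{k+1}+\tfrac\eta2(\mathbf g^{k+1}-\mathbf g^k). \tag{4.3}
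$$

Let $\pi_i$ be the largest of $\|\mathbf p_e^k\|$ and $\|\mathbf p_e^{k+1}\|$ over the edges $e$ at $i$, and let $\mathcal N_i$ consist of $i$ and its neighbors. Then (4.3) implies

$$
t_i\le\bar d\pi_i+\tfrac12\bar d\eta L_g\max_{j\in\mathcal N_i}t_j\le\max\Big\{2\bar d\pi_i,\ \bar d\eta L_g\max_{j\in\mathcal N_i}t_j\Big\}.
$$

The function $\psi$ is increasing and $\psi(\lambda t)\le\max\{\lambda^2,\lambda^3\}\psi(t)$. Hence

$$
\psi(t_i)\le8\bar d^3\psi(\pi_i)+(\bar d\eta L_g)^2\sum_{j\in\mathcal N_i}\psi(t_j).
$$

Summing over $i$, and using (4.1) and $(\bar d+1)(\bar d\eta L_g)^2\le1/2$, gives $\sum_i\psi(t_i)\le32\bar d^3(\delta_k+\delta_{k+1})$. So the right side of (4.2) is at most $(\delta_k+\delta_{k+1})/(8\eta)$. Also $E_0\le F(\theta)$ and $F(\theta^+)\le F(\mathbf x^K)-\frac\eta2\|\mathbf g^K\|^2$. Summing (4.2) therefore yields

$$
G\triangleq F(\theta)-F(\theta^+)\ge\frac1{4\eta}\sum_{k=0}^K\delta_k+\frac{3\eta}8\|\mathbf g^K\|^2\ge0. \tag{4.4}
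$$

Now suppose $G\le c_1\mu^3/L_H^2$ with $c_1\le1/16$, and note that $L_g/\mu\le K^2\le4L_g/\mu$. By (4.1), (4.4) and Cauchy–Schwarz, $\sum_k\|\mathbf p^k\|\le2K\sqrt{\eta G}$. By (4.3) and $\|\mathbf A\|^2\le2\bar d$, we have $\|\mathbf u^k\|\le\|\mathbf p^k\|+\|\mathbf p^{k+1}\|$. Thus all $\mathbf x^k$ lie within distance

$$
\zeta\triangleq4K\sqrt{2\bar d\eta G}\le\sqrt{c_1}\,\mu/L_H
$$

of each other. By (4.4), $\|\theta^+-\mathbf x^K\|\le\zeta$ as well. Hence $\|\bar\theta-\theta^+\|\le2\zeta\le\gamma/(2L_H)$.

The second case of (2.1) never occurs, since it would give $\delta_k>L_g^2/(KL_H)^2\ge4\eta G$. So $\mathbf p^{k+1}=(1-1/K)\mathbf p^k-\frac\eta2(\mathbf g^k+\mathbf g^{k+1})$. Summing over $k$ shows that $\bar{\mathbf g}=\frac1{2K}\sum_{k<K}(\mathbf g^k+\mathbf g^{k+1})$ satisfies

$$
\eta K\|\bar{\mathbf g}\|\le\|\mathbf p^K\|+\frac1K\sum_{k<K}\|\mathbf p^k\|\le4\sqrt{\eta G}.
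$$

Expand each $\nabla F(\mathbf x^k)$ about $\bar\theta$. The linear terms average to zero, so

$$
\|\mathbf A^\top\nabla F(\bar\theta)\|\le\|\bar{\mathbf g}\|+\sqrt{\bar d}\,L_H\zeta^2\le\big(64\bar d^{3/2}\sqrt{c_1}+\sqrt{\bar d}\,c_1\big)\frac{\mu^2}{L_H}.
$$

The left side equals $\|\sqrt{\hat{\mathbf L}}\,\nabla F(\bar\theta)\|$, and the right side is at most $\epsilon$ for small $c_1$. ∎

### 4.2. Proof of Proposition 2.7

*Clusters.* Let $k_0=\lceil4L_g/\gamma\rceil+1$. Starting from a breadth-first spanning tree, repeatedly delete an edge that splits a component into two parts with at least $k_0$ vertices each. Call the final components clusters. A cluster has diameter at most $2\operatorname{diam}\mathcal G$. Its diameter is also less than $2k_0$, since otherwise the middle edge of a longest path could be deleted. Every branch at a centroid of a cluster has fewer than $k_0$ vertices, so the cluster has at most $\bar dk_0$ agents. A sum over a cluster can be computed and broadcast in $O(\varrho)$ rounds.

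For a cluster, let $\mathbf H$ be the compression of $\nabla^2F(\theta)$ to the zero-sum vectors supported on it. Under the curvature hypothesis, some cluster has $\lambda_{\min}(\mathbf H)\le-\gamma/8$. This is immediate if there is only one cluster. Otherwise, block diagonality gives an agent $i$ and a unit vector $v$ with $v^\top\nabla^2f_i(\theta_i)v<-\gamma/2$. Assign $v$ to agent $i$, and $-v/k$ to each of the other $k\ge4L_g/\gamma$ agents in its cluster. This direction has squared norm at most $2$, and its quadratic form is at most $-\gamma/2+L_g/k\le-\gamma/4$.

*Descent.* Suppose a cluster has found a unit zero-sum vector $\mathbf d$ with $\mathbf d^\top\mathbf H\mathbf d\le-\gamma/24$. It chooses the sign of $\mathbf d$ so that $\langle\nabla F(\theta),\mathbf d\rangle\le0$, and moves by $\sigma\mathbf d$ with $\sigma=\gamma/(12L_H)$. Its objective changes by at most

$$
-\frac{\gamma\sigma^2}{48}+\frac{L_H\sigma^3}6=-\frac{\gamma^3}{12^4L_H^2}.
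$$

Clusters without such a vector do not move. The changes add because $F$ is separable. With the full oracle, one agent per cluster collects the Hessians and computes $\mathbf d$, which takes $O(\varrho)$ rounds.

*Search with gradients.* Let $\mathbf W=\mathbf I-(\mathbf H+\frac\gamma{16}\mathbf I)/L_g$. The cluster computes $\mathbf y=T_J(\mathbf W)\xi$, where $T_J$ is the Chebyshev polynomial and $\xi$ is standard Gaussian on the zero-sum subspace. Eigenvalues of $\mathbf H$ that are at least $-\gamma/16$ correspond to eigenvalues of $\mathbf W$ in $[-1,1]$. The associated part of $\mathbf y$ therefore has norm at most $\|\xi\|$.

Suppose $\lambda_{\min}(\mathbf H)\le-\gamma/8$. With probability at least $1/2$, we have $\|\xi\|^2\le4n\bar dk_0$, and the component of $\xi$ along a bottom eigenvector has size at least $1/4$. Since $T_J(1+x)\ge\frac12(1+\sqrt{2x})^J$ for $x\ge0$, a choice $J=O(\sqrt{L_g/\gamma}\,\log(2nL_g/\gamma))$ then gives $\|\mathbf y\|^2\ge400(L_g/\gamma)\|\xi\|^2$. On this event,

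$$
\frac{\mathbf y^\top\mathbf H\mathbf y}{\|\mathbf y\|^2}\le-\frac\gamma{16}+\frac{2L_g\|\xi\|^2}{\|\mathbf y\|^2}\le-\frac\gamma{18}.
$$

Each product $\nabla^2f_i(\theta_i)z$ is replaced by a gradient difference over a step of length $h\le L_g/L_H$, with error at most $hL_H\|z\|/2$. The projection onto zero-sum vectors is exact. Since $\|\mathbf W\|\le2$, induction on the Chebyshev recurrence bounds the error in $\mathbf y$ by $6^JhL_H\|\xi\|/L_g$. The cluster accepts its vector if the computed Rayleigh quotient is at most $-\gamma/20$. For sufficiently small $h$, depending only on the parameters, the vector is accepted on the event above, and every accepted vector has true quotient at most $-\gamma/24$. Each product costs one gradient per agent and one cluster sum, which gives the stated number of rounds. ∎

### 4.3. Proof of Theorem 3.1

The instance is a chain of $N$ saddle points. The escape direction at each one passes resource through $\ell$ conversions, which alternate between two distant parts of the network. Lemmas 4.1 and 4.2 give admissibility and confine the stationary points. Lemma 4.3 shows that every link of the chain costs one crossing of the network. Lemma 4.4 shows that second-order stationarity requires the whole chain. The first three lemmas are also used for Theorem 3.2, so we state them for a general gate function.

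A *gate function* is a $C^\infty$ function $w:\mathbb R^2\to\mathbb R$ that vanishes on $[-1,1]^2$, has bounded second and third derivatives, and satisfies, for some $C_1\ge1$,

$$
x\,\partial_1w(x,y')+y\,\partial_2w(x',y)\ge-C_1\big(1+(x+y)^2\big)\quad\text{for all }x,y,x',y'. \tag{4.5}
$$

Fix $w$, $C_1$ and a number $x_0$. Constants in the first three lemmas depend only on these choices. Fix also a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=\chi(|t|)$. Then $\varphi$ vanishes on $[-1,1]$ and

$$
\max\{0,\,t^2-2|t|\}\le t\varphi'(t)\le t^2. \tag{4.6}
$$

*Hidden data.* Let $\ell\ge0$ be even and $B=N(\ell+1)$. Split $z\in\mathbb R^n$ into blocks $z[1],\dots,z[B]\in\mathbb R^\nu$. Put $b_j=(j-1)(\ell+1)+1$. For $j\le N$, *stage* $j$ consists of blocks $b_j,\dots,b_j+\ell$. Let $\omega_b=1$ on the first and last block of each stage, and $\omega_b=\ell^{-1/2}$ on the others.

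For the first block $b$ of each stage, draw a uniform unit vector $v_b\in\mathbb R^\nu$. For every other block, draw a Haar orthogonal matrix $O_b$ and set $v_b=O_bv_{b-1}$. All draws are independent. Let $\mathbf v_b\in\mathbb R^n$ be $v_b$ placed in block $b$.

*Links.* For $1\le b\le B+1$, link $b$ joins blocks $b-1$ and $b$, where blocks $0$ and $B+1$ are absent. Link $b_j$ is called *gate* $j$, for $j\le N+1$. The other links are *converters*. For a gate, let $\mathcal S_b$ be the space of vectors supported on its blocks. For a converter, let $\mathcal S_b$ be the space of such vectors that also satisfy

$$
\omega_b\,z[b]=-\omega_{b-1}O_b\,z[b-1].
$$

Links of the same parity use disjoint blocks.

*Objectives.* The network contains two sets of agents, the *odd side* and the *even side*, at distance at least $M$. Each side has a leader. Every agent on a side holds all converters of that parity, and the leader also holds the gates of that parity. Let $o_j$ be the holder of gate $j$. Since $\ell$ is even, $o_j\ne o_{j+1}$. Let $P_i$ be the projector onto the orthogonal complement of the spaces $\mathcal S_b$ held by agent $i$. Agents outside the two sides have $P_i=\mathbf I_n$.

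Put $y_{N+1}=0$ and, for $1\le j\le N$,

$$
y_j=\langle\mathbf v_{b_j},\theta_{o_j}\rangle,\qquad x_j=\langle\mathbf v_{b_j+\ell},\theta_{o_{j+1}}\rangle .
$$

For a leader $i$, the sum $h_i=\sum_{j:\,o_j=i}w(x_{j-1},y_j)$ is a function of $\theta_i$ alone. With $R=(2+\sqrt{C_1})\sqrt N$ and a constant $C_2$, define

$$
\hat h_i(z)=\Big(1-\chi\Big(\frac{\|z\|}{4R}\Big)\Big)h_i(z)+C_2R^2\varphi\Big(\frac{\|z\|}R\Big).
$$

Set $h_i=\hat h_i=0$ for the other agents. The instance has $\mathbf r=0$, $\theta^0=0$ and

$$
f_i(z)=\tfrac12\|z\|^2+\tfrac32C_1m\|P_iz\|^2+\hat h_i(z). \tag{4.7}
$$

**Lemma 4.1.** *There are constants $C_2$ and $C_0\ge2$ such that $\langle\nabla\hat h_i(z),z\rangle\ge\langle\nabla h_i(z),z\rangle$ for all $z$, and (4.7) satisfies Assumptions 2.1 and 2.2 with $(L_g,L_H,D)=(C_0m,\,C_0,\,C_0N)$.*

*Proof.* The gates of a leader act on orthogonal subspaces, so the second and third derivatives of $h_i$ are $O(1)$. Only gate $1$ can be nonzero near the origin. Hence $|h_i(z)|=O(1+\|z\|^2)$ and $\|\nabla h_i(z)\|=O(1+\|z\|)$.

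For $\|z\|\le4R$, the cutoff equals one and the claimed inequality follows from (4.6). For $\|z\|\ge4R$, the cutoff changes $\langle\nabla h_i(z),z\rangle$ by $O(\|z\|^2)$, while the $\varphi$ term adds at least $C_2\|z\|^2/2$. A large $C_2$ therefore suffices.

The $k$-th derivative of the cutoff is $O(R^{-k})$. On its support, $|h_i|=O(R^2)$ and $\|\nabla h_i\|=O(R)$. By the product rule, the first term of $\hat h_i$ has second and third derivatives of size $O(1)$. So does the second term, because $\varphi''$, $\varphi'''$ and $\varphi'(t)/t$ are bounded and $\varphi$ vanishes on $[-1,1]$. Finally, $\hat h_i\ge-O(R^2)$, which gives coercivity and a gap of $O(N)$. ∎

**Lemma 4.2.** *If $\theta$ is feasible and $\|\sqrt{\hat{\mathbf L}}\,\nabla F(\theta)\|\le\sqrt N/m$, then $\|\theta\|<R$. In particular, $\hat h_i=h_i$ near $\theta_i$.*

*Proof.* Let $\mathbf c_j$ be the sum of $\omega_b\mathbf v_b$ over stage $j$. These vectors are mutually orthogonal, have squared norm at most $3$, and are orthogonal to every converter space. Therefore $(\mathbf I-P_i)\mathbf c_j$ equals $\mathbf v_{b_j}$ for $i=o_j$, equals $\mathbf v_{b_j+\ell}$ for $i=o_{j+1}$, and vanishes otherwise. Feasibility gives $x_j+y_j=-\langle\mathbf c_j,\sum_iP_i\theta_i\rangle$, so

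$$
\sum_j(x_j+y_j)^2\le3m\sum_i\|P_i\theta_i\|^2.
$$

Together with (4.5) and Lemma 4.1, this gives $\langle\nabla F(\theta),\theta\rangle\ge\|\theta\|^2-C_1N$. On the other hand, $\theta\in\mathcal T$, and every connected graph has $\lambda_2\ge m^{-2}$. Hence $\langle\nabla F(\theta),\theta\rangle\le\sqrt N\|\theta\|$. It follows that $\|\theta\|\le(1+\sqrt{C_1})\sqrt N$. ∎

**Lemma 4.3.** *Suppose that the oracle is the gradient oracle, or that $\ell=0$. There is $\nu$, polynomial in $q$, $m$ and $B$, such that the following holds for every method with probability at least $3/4$. Every vector $z$ declared by agent $o_{N+1}$ before round $BM$ satisfies $|\langle\mathbf v_B,z\rangle|\le\|z\|/(9R)$.*

*Proof.* Count declared vectors as additional queries. For $k\ge0$, let *phase* $k$ consist of the queries made by the side of parity $k$ in the rounds $t\ge0$ with $(k-1)M\le t<(k+1)M$. Information needs $M$ rounds to cross between the sides, and the remaining agents have known objectives. So a query in phase $k$ depends on the other side only through answers from rounds before $kM$, and these belong to earlier phases. We may therefore generate the run phase by phase.

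Consider a *censored run*, in which the answers in phase $k$ are computed after deleting from $h_i$ every gate whose link index exceeds $k$. For $b\le B$, let $Z_b\subseteq\mathbb R^\nu$ be spanned by the following vectors, where $z$ ranges over the censored queries in phases before $b$:

- the block $z[b]$;
- the vector $O_{b+1}^\top z[b+1]$, if the querying agent holds a converter with index $b+1$.

Then $\dim Z_b\le Q\triangleq2m(q+1)BM$. Put $\delta=\sqrt{Q/(\nu-Q)}$ and $e_b=\mathbb E\|\Pi_{Z_b}v_b\|$.

If $b$ begins a stage, then $v_b$ is independent of $Z_b$, so $e_b\le\delta$.

Otherwise, link $b$ is a converter and the oracle is the gradient oracle. Condition on the seed and on all hidden draws except $O_b$. This fixes $v_{b-1}$ and every gate used before phase $b$. The projection of $z$ onto $\mathcal S_b$ is a known linear function of $z$, $O_bz[b-1]$ and $O_b^\top z[b]$. Hence the phases before $b$ access $O_b$ only through such products. By parity, all these products occur in phases up to $b-2$.

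Condition also on these products. They determine $Z_b$, and they determine $O_b$ on the span $X$ of the corresponding vectors $z[b-1]$ and $O_b^\top z[b]$. By definition, $X\subseteq Z_{b-1}$. Conditioning a Haar matrix on one product $Ou=u'$ leaves a Haar isometry between the orthogonal complements, and a product with $O^\top$ is a condition of the same form. By induction over the queries, $O_b$ is conditionally a Haar isometry from $X^\perp$ onto $(O_bX)^\perp$. In the decomposition

$$
v_b=O_b\Pi_Xv_{b-1}+O_b\Pi_{X^\perp}v_{b-1},
$$

the first term has norm at most $\|\Pi_{Z_{b-1}}v_{b-1}\|$. The second has norm at most one and a uniform direction in a space of dimension at least $\nu-Q$. Thus $e_b\le e_{b-1}+\delta$.

Consequently $e_b\le B\delta$ for all $b$. Choose $\nu$ so that $36RB^2\delta\le1$. By Markov's inequality and a union bound, with probability at least $3/4$,

$$
\|\Pi_{Z_b}v_b\|\le\frac1{9R}\qquad\text{for all }b\le B. \tag{4.8}
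$$

Assume (4.8), and let $z$ be a query in phase $k$ by the holder of a deleted gate with link index $b$. By parity $k\le b-2$, so $z[b-1]\in Z_{b-1}$, and $z[b]\in Z_b$ if $b\le B$. If $\|z\|\le8R$, both arguments of the gate lie in $(-1,1)$. If $\|z\|>8R$, the cutoff vanishes near $z$. In either case, the deletion does not change $f_i$ near $z$. By induction, the true and censored runs agree.

Agent $o_{N+1}$ is on the side of parity $B+1$, so its rounds before $BM$ lie in phases up to $B-1$. Its declared vectors therefore have $z[B]\in Z_B$, and (4.8) proves the claim. ∎

We now choose the gate. Let $\beta(y)=\frac{y^2}2(1-\chi(|y|/2))$ and $A_0=1+\|\beta''\|_\infty$. Choose $S\ge1$ with $S^2\ge2\|\chi''\|_\infty\|\beta\|_\infty$. Set $x_0=2S$ and

$$
w(x,y)=20\Big[8A_0S^2\varphi\Big(\frac x{2S}\Big)-\chi\Big(\frac{|x|}S\Big)\beta(y)-A_0\varphi(y)\Big]. \tag{4.9}
$$

This function vanishes on $[-1,1]^2$ and has bounded second and third derivatives. By (4.6), the left side of (4.5) is at least $20A_0(\frac32x^2-y^2)-O(1)$. Since $y^2\le\frac32x^2+3(x+y)^2$, it is a gate function.

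We have $\beta''=1$ on $[-2,2]$ and $\varphi''=1$ outside that interval, so $\beta''+A_0\varphi''\ge1$. Together with the choice of $S$, this gives, for every $y$,

$$
\partial_{22}w(x,y)\le-20\ \ \text{if }|x|\ge2S,\qquad\partial_{11}w(x,y)\le10\ \ \text{if }|x|\le2S. \tag{4.10}
$$

Let $\mathcal G$ be the path with $m=3M$ agents. Its first and last $M$ agents form the two sides, and its endpoints are the leaders.

**Lemma 4.4.** *Use the gate (4.9) on this path, with $\ell^2\le M$. Every $(\sqrt N/m,\,1)$-second-order stationary point satisfies $\|\theta\|<R$ and $|x_N|\ge2$.*

*Proof.* Lemma 4.2 gives the first claim. If the second fails, there is $j$ with $|x_{j-1}|\ge2S>|x_j|$. Build a direction $\mathbf d$ by giving $\mathbf v_{b_j}$ to agent $o_j$ and $-\mathbf v_{b_j+\ell}$ to agent $o_{j+1}$. In addition, for every converter $b$ in stage $j$, give each of its $M$ holders the vector

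$$
\frac1M\Big(\frac{\mathbf v_b}{\omega_b}-\frac{\mathbf v_{b-1}}{\omega_{b-1}}\Big)\in\mathcal S_b .
$$

The total telescopes to zero, so $\mathbf d\in\mathcal T$. The pieces given to one agent are orthogonal, so $\|\mathbf d\|^2\le2+2\ell^2/M\le4$. Moreover, $P_i\mathbf d_i=0$ for all $i$. The only gate arguments that $\mathbf d$ changes are $y_j$ and $x_j$, and they belong to different gates. By (4.10),

$$
\mathbf d^\top\nabla^2F(\theta)\mathbf d=\|\mathbf d\|^2+\partial_{22}w(x_{j-1},y_j)+\partial_{11}w(x_j,y_{j+1})\le\|\mathbf d\|^2-10<-\|\mathbf d\|^2 .
$$

This contradicts condition iii). ∎

*Proof of Theorem 3.1.* Replace $f_i(z)$ by $\gamma\sigma^2f_i(z/\sigma)$, where

$$
\sigma=\frac{C_0\gamma}{L_H},\qquad N=\Big\lfloor\frac D{C_0\gamma\sigma^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{L_g}{3C_0\gamma}\Big\rfloor .
$$

For small $c$ we have $N,M\ge1$, and Lemma 4.1 shows that the scaled instance satisfies Assumptions 2.1–2.3. The tolerances $(\epsilon,\gamma)$ correspond to $(\epsilon',1)$ before scaling, where $\epsilon'=\epsilon/(\gamma\sigma)$. By hypothesis,

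$$
(\epsilon'm)^2\le\frac{\epsilon^2L_g^2}{C_0^2\gamma^4\sigma^2}\le\frac D{C_0^2\gamma\sigma^2}\le N .
$$

Lemmas 4.3 and 4.4 now give $\tau\ge N(\ell+1)M$ with probability at least $3/4$. By averaging, the same holds for some fixed value of the hidden data. For the full oracle, take $\ell=0$. For the gradient oracle, take the largest even $\ell\le\sqrt M$, so that $\ell+1\ge\sqrt M/2$. Since $N=\Theta(DL_H^2/\gamma^3)$ and $M=\Theta(L_g/\gamma)$, both bounds follow. The dimension $n=B\nu$ is polynomial, as claimed. ∎

### 4.4. Proof of Theorem 3.2

Let $M$ be a power of two. Take two complete binary trees with $M$ leaves each, and join corresponding leaves by disjoint paths of $M$ edges. This graph has maximum degree at most $3$ and $m\le2M^2$ vertices. Each root forms one side.

Group the vertices into layers by their distance from one root, and let $n_k$ be the number of edges between layers $k$ and $k+1$. Then $\sum_k1/n_k\le3$. For $g\in\mathbb R^m$, the difference of two consecutive layer means is the average of the differences along these $n_k$ edges. By Cauchy–Schwarz,

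$$
\text{any two layer means of }g\text{ differ by at most }\sqrt{3\,g^\top\mathbf Lg}. \tag{4.11}
$$

Use (4.7) with $\ell=0$, $x_0=2$, and a gate in the style of [5], namely $w(x,y)=-\chi(x)\beta(-y)$. Here $\beta\ge0$ is now a nondecreasing $C^\infty$ function whose derivative has compact support and is at least $10$ on $[-1,3]$. The left side of (4.5) is bounded, so $w$ is a gate function. We take $C_1\ge W+1$, where $W=\|\partial_1w\|_\infty+\|\partial_2w\|_\infty$. Both roots have $P_i=0$.

Assume $m^2\le N$, and let $\theta$ be feasible with $\|\sqrt{\hat{\mathbf L}}\,\nabla F(\theta)\|\le1/2$. By Lemma 4.2, $\|\theta\|<R$. We show that $x_{j-1}\ge2$ implies $x_j\ge2$. Put $g_i=\langle\mathbf v_j,\nabla f_i(\theta_i)\rangle$. Then

$$
g_{o_j}=y_j+\beta'(-y_j),\qquad g_{o_{j+1}}=x_j-\chi'(x_j)\beta(-y_{j+1})\le x_j,
$$

and $g_i=(1+3C_1m)\langle\mathbf v_j,\theta_i\rangle$ at the other agents. By (4.11), every layer mean, including $g_{o_{j+1}}$, is within $1$ of $g_{o_j}$. Feasibility and the displayed formulas give, respectively,

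$$
|x_j+y_j|\le\frac{|g_{o_j}|+1}{3C_1},\qquad 2|g_{o_j}|\le|x_j+y_j|+W+1 .
$$

Hence $|x_j+y_j|\le1$. With $u=-y_j$, the inequality $g_{o_j}\le x_j+1$ now yields $\beta'(u)\le2+2u$. This is impossible for $u<-1$ and for $u\in[-1,3]$. So $u>3$ and $x_j>2$.

By induction $x_N\ge2$, and Lemma 4.3 shows that such a point is not declared before round $NM$, with probability at least $3/4$.

Finally, put $\mu=\sqrt{L_H\epsilon}$ and $\sigma=C_0\mu/L_H$, and replace $f_i(z)$ by $\mu\sigma^2f_i(z/\sigma)$. Let $N=\lfloor D/(C_0\mu\sigma^2)\rfloor$, and let $M$ be the largest power of two with $2C_0M^2\mu\le L_g$. For small $c$, the hypothesis ensures that $M$ exists and $m^2\le N$. The scaled instance is admissible, and tolerance $\epsilon$ corresponds to $1/C_0\le1/2$ before scaling. Fixing the hidden data by averaging, and noting that $NM=\Theta(DL_g^{1/2}L_H^{1/4}\epsilon^{-7/4})$, proves the theorem. ∎

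### 4.5. Proof of Theorem 3.3

Both steps preserve feasibility and never increase $F$. Consider a cycle in which $\bar\theta$ is not an $(\epsilon,\gamma)$-second-order stationary point. By Proposition 2.6, either the sweep decreases $F$ by more than $c_1\mu^3/L_H^2$, or condition iii) fails at a point within $\gamma/(2L_H)$ of $\theta^+$. In the second case, Proposition 2.7 applies at $\theta^+$. In both cases, the conditional expected decrease in the cycle is at least $c_2\mu^3/L_H^2$, where $c_2=\min\{c_1,12^{-4}/2\}$.

Whether a cycle is unsuccessful is determined before its coin is tossed. Since the total decrease is at most $D$, the expected number of cycles before the first success is at most $DL_H^2/(c_2\mu^3)$. The expected number of curvature steps among them is at most $DL_H^2/(c_2\gamma^3)$.

The hypothesis $\epsilon^3\le D^2L_H$ gives $\mu^3\le DL_H^2$. So all sweeps, including the successful one, take $O(DL_H^2L_g^{1/2}\mu^{-7/2})$ expected rounds. The theorem follows from $\mu^{-7/2}\le(L_H\epsilon)^{-7/4}+\gamma^{-7/2}$ and the round counts in Proposition 2.7. In the gradient version, only gradients and cluster sums are sent. ∎

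### 4.6. Proof of Corollary 3.4

*Necessity.* Theorem 3.2 gives $s\ge7/4$, because $m$ and $n$ are polynomial in $1/\epsilon$ there. Next, let $\gamma\to0$ and take the path of Theorem 3.1. It has $\lambda_2=2-2\cos(\pi/m)=\Theta(\gamma^2)$. Set $\epsilon=\gamma^2\lambda_2^{2a}/L_H=\Theta(\gamma^{2+4a})$. The hypotheses of Theorem 3.1 hold for small $\gamma$, so attainability implies

$$
\gamma^{-2s^\star}\le\gamma^{-(2+4a)s}\operatorname{polylog}(1/\gamma).
$$

Hence $s(1+2a)\ge s^\star$.

*Sufficiency.* We may assume $s\le s^\star$, since replacing a larger $s$ by $s^\star$ preserves both conditions. Put $\gamma=\sqrt{L_H\epsilon}\,\lambda_2^{-a}$. If $\gamma>L_g$, apply Theorem 3.3 with tolerance $L_g$. Otherwise, $\lambda_2\le2\bar d$ gives $\gamma=\Omega(\sqrt\epsilon)$. For either oracle, Theorem 3.3 then gives, up to logarithms,

$$
\mathbb E\,\tau=O\big(\epsilon^{-7/4}+\varrho\,\gamma^{1-2s^\star}\big).
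$$

Let $t=2(s^\star-s)\in[0,1]$, so that $\varrho\le(\operatorname{diam}\mathcal G)^t(L_g/\gamma)^{1-t}$. The Alon–Milman bound [2] states that $\operatorname{diam}\mathcal G\le2\lceil\sqrt{2\bar d/\lambda_2}\,\log_2m\rceil$. Therefore

$$
\varrho\,\gamma^{1-2s^\star}=O\big(\gamma^{-2s}\lambda_2^{-t/2}\log m\big)=O\big(\epsilon^{-s}\lambda_2^{\,s(1+2a)-s^\star}\log m\big).
$$

The exponent of $\lambda_2$ is nonnegative and $\lambda_2\le2\bar d$, which completes the proof. ∎

## 5. Conclusions and Discussion

We have determined, up to logarithms, the worst-case trade-off between round complexity and spectral-gap loss for second-order stationarity in (1.1) on bounded-degree networks. Separability lets negative curvature be exploited within groups of $O(L_g/\gamma)$ agents, so the cost of escape stops growing once the network exceeds that size. Paths of that size attain the worst case. Uniformly over networks, gradient methods need $\epsilon^{-7/4}$ rounds for first-order stationarity and $\epsilon^{-9/4}$ rounds for curvature tolerance $\sqrt{L_H\epsilon}$. Anytime feasibility does not change these exponents.

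The lower bounds assume oracle access to the local objectives, and they use networks and dimensions that grow polynomially with the inverse accuracy. The upper bounds assume exact arithmetic and a topology known offline. Three questions are left open here: the round complexity for a fixed number of resources, the complexity on paths much longer than $L_g/\gamma$, and whether the logarithm in Theorem 3.3 is needed.
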